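# Exact Convergence Rates of Online Critics in Native Spaces along Anosov Closed Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what an online kernel critic learns when a chaotic closed loop supplies its excitation and no finite value function exists. We consider smooth, volume-preserving, exponentially mixing Anosov closed loops, Matérn kernels of order greater than two, quasi-uniform centers, and any fixed learning rate. In mean square over time and over a random initial state, the approximate Hamiltonian converges to the average cost. In dimension three, its mean-square error is

$$\frac{\tau\lambda\sigma^2+o(1)}{\log\min\{T,h^{1-2\tau}\}}.$$

Here $T$ is the training time, $h$ the fill distance, $\tau$ the Sobolev order of the native space, $\lambda$ the positive Lyapunov exponent, and $\sigma^2$ the asymptotic variance of the running cost. In higher dimensions we prove upper and lower bounds of the same order. In dimension three with $\sigma>0$, we also identify the value estimate. Modulo constants and to leading order, it is half of a weighted future cost minus half of a weighted past cost, and its variance diverges logarithmically.

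## I. Introduction

An online critic evaluates a feedback policy by gradient descent on the squared Hamiltonian at the current state [1]. Its standard analysis assumes that the policy has a smooth value function and that the state is persistently exciting (PE). Without a probing signal, these hypotheses conflict: a bounded trajectory with finite, positive-definite cost comes to rest and stops exciting the critic. It is therefore natural to ask what the critic learns when the closed loop keeps moving.

Niu et al. [2] formulate the online critic in a reproducing kernel Hilbert space (RKHS). Assuming that the value function lies in that space, they bound the performance of the critic in terms of the fill distance of the centers. They also propose placing the centers on a submanifold that carries the trajectory. If the motion on that submanifold is hyperbolic, policy evaluation is a cohomological equation. Its solvability is characterized in [3], [4], and approximate solutions are constructed in [5] when the obstructions are small. For discounted costs, [6] relates Lyapunov exponents to the Hölder regularity of value functions. Logarithmic time scales are familiar from the study of dissipation in chaotic maps [7]. None of these works gives the behavior of a learning law whose target equation has no solution.

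This paper answers that question for the learning law of [2] along volume-preserving, exponentially mixing Anosov flows. Theorem 1 bounds the error from above and below, jointly in the training time and the fill distance. The constants agree when all nonzero Lyapunov exponents have the same modulus, as they do in dimension three. In that case, Theorem 2 identifies the function that is learned. Neither result requires a small or decreasing learning rate. To our knowledge, these are the first sharp rates for an online critic in the absence of a value function.

## II. Problem Statement

Consider the smooth closed-loop system

$$\dot x=F(x)\triangleq f(x)+g(x)\mu(x),\qquad x(0)=x_0,\tag{1}$$

with flow $\varphi_t$ and smooth running cost $r=Q+\mu^{\rm T}R\mu$. Let $Au\triangleq F^{\rm T}\nabla u$. Policy evaluation seeks a solution of $AV_\mu+r=0$.

Let $H$ be the native space of a kernel $\mathfrak K$ on a set $\Omega\subset\mathbb R^n$. Let $\Pi_N$ be the orthogonal projection onto $H_N\triangleq\operatorname{span}\{\mathfrak K_{\xi_1},\dots,\mathfrak K_{\xi_N}\}$, and define $\ell_x\in H$ by $(\ell_x,u)_H=(Au)(x)$. The estimate $v(t)=\hat v_N(t,\cdot)\in H_N$ of [2, Eq. (6)] evolves according to

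$$\dot v(t)=-a\,z(t)\,\Pi_N\ell_{x(t)},\qquad z(t)\triangleq(Av(t)+r)(x(t)).\tag{2}$$

Here $a>0$ is the learning rate, and $z$ is the approximate Hamiltonian along the trajectory.

Suppose that $r$ is positive definite and that a bounded solution of (1) has finite cost. Barbalat's lemma gives $x(t)\to0$. Hence $F(x(t))\to0$ and $\ell_{x(t)}\to0$, so the PE condition of [2, Theorem 2] fails. Thus a bounded solution of (1) that is PE has infinite cost. We study (2) in the following recurrent setting.

**Assumption 1.** The set $\Omega$ is a smooth, compact, connected, invariant submanifold without boundary, of dimension $d$. The flow on $\Omega$ is Anosov: there is an invariant splitting $E^s\oplus\mathbb RF\oplus E^u$, with $E^s$ and $E^u$ uniformly exponentially contracted in forward and backward time, respectively. The flow preserves a probability measure $\rho$ with smooth positive density, and

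$$|\langle u,w\circ\varphi_t\rangle-\bar u\,\bar w|\le Ce^{-c|t|}\|u\|_{C^1}\|w\|_{C^1}.\tag{3}$$

Here $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\rho)$ and $\bar u\triangleq\int u\,d\rho$.

Condition (3) holds for every topologically mixing flow of this type when $d=3$ [8], and for contact Anosov flows in any dimension [9].

**Assumption 2.** The kernel is the restriction to $\Omega$ of a Matérn kernel of order $\nu>2$, and $\tau\triangleq\nu+d/2$. The centers lie in $\Omega$, have fill distance $h$, and are separated by at least $c_0h$. The initial estimate does not depend on $x_0$, and $\|v(0)\|_H\le C_0$. The constants $a,c_0,C_0$ are fixed.

We also allow $h=0$, meaning $H_N=H$. This is the ideal distributed parameter law of [2].

The initial state is drawn from $\rho$. For a scalar quantity $Y(t)$ that depends on $x_0$, set

$$\mathbb E_TY\triangleq\frac1T\int_0^T\!\!\int_\Omega Y(t)\,\rho(dx_0)\,dt,\qquad [Y]_T\triangleq(\mathbb E_TY^2)^{1/2}.$$

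Define

$$\zeta(t)\triangleq z(t)-\bar r,\qquad \Lambda\triangleq\min\{T,h^{1-2\tau}\},\tag{4}$$

with $\Lambda=T$ when $h=0$. Our goal is to describe $[\zeta]_T$ and $v$ as $\Lambda\to\infty$. No relation between $T$ and $h$ is imposed.

## III. Notation and Preliminaries

We write $\|\cdot\|$ for the norm of $L^2(\rho)$ and $u^\circ\triangleq u-\bar u$. Invariance of $\rho$ makes $A$ skew-symmetric in $L^2(\rho)$. Positive constants $C,c$ may change from line to line, but do not depend on $T$, $h$, or the centers. We take $\Lambda$ large throughout.

### A. The Native Space

By [10, Theorem 5], $H$ is the Sobolev space $H^\tau(\Omega)$ with an equivalent norm. Since $\nu>2$, it embeds in $C^{2,\alpha}$ for some $\alpha>0$. Thus $x\mapsto\ell_x$ is a $C^1$ map into $H$, and $\frac d{dt}\mathfrak K_{x(t)}=\ell_{x(t)}$.

Let $\mathcal Lu\triangleq\int\mathfrak K_y\,u(y)\,\rho(dy)$. Up to scaling, the ambient Matérn kernel is the kernel of $(1-\Delta)^{-\nu-n/2}$. In coordinates that flatten $\Omega$, the symbol of $\mathcal L$ is obtained by integrating the ambient symbol over the $n-d$ normal frequencies, apart from a smooth positive density. Hence $\mathcal L$ is an elliptic pseudodifferential operator of order $-2\tau$. It is self-adjoint, and it is injective because $(w,\mathcal Lu)_H=\langle w,u\rangle$.

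By the standard calculus [11], both $P\triangleq\mathcal L^{-1}$ and the commutator $[P,A]$ have order $2\tau$. Moreover,

$$(w,u)_H=\langle w,Pu\rangle,\qquad w\in H,\quad u\in C^\infty.\tag{5}$$

The interpolation estimates of [10, Theorem 10] give, for $j=0,1$,

$$\|(I-\Pi_N)u\|_{H^j}\le Ch^{\tau-j}\|u\|_H,\qquad\|(I-\Pi_N)u\|_{C^1}\le Ch\|u\|_H.\tag{6}$$

For smooth $u$ and $e=(I-\Pi_N)u$, we have $\|e\|_H^2=\langle e,Pu\rangle\le Ch^\tau\|e\|_H\|u\|_{H^{2\tau}}$. This is the usual doubling argument, and it yields

$$\|A(I-\Pi_N)u\|\le Ch^{2\tau-1}\|u\|_{H^{2\tau}}.\tag{7}$$

### B. The Differential Operator $A$ on $H_N$

Classical inverse inequalities for kernel spaces bound the native norm by $h^{-\tau}$ times the $L^2$ norm; see, for example, [12]. Control of the single derivative $Aw$ gains half a power of $h$.

**Lemma 1.** For small $h>0$ and $w\in H_N$, let $G\triangleq\|Aw\|+\|w^\circ\|$. Then

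$$\|w^\circ\|_H\le Ch^{1/2-\tau}G,\qquad\|w\|_H\le Ch^{1-2\tau}G.$$

*Proof.* Write $w=\sum_j\alpha_j\mathfrak K_{\xi_j}$ and $q\triangleq(h^{-d}\sum_j\alpha_j^2)^{1/2}$. Since $N\le Ch^{-d}$, we have $|\bar w|\le Cq$. The field $F$ does not vanish on $\Omega$, so we may define

$$b(x)\triangleq\sum_j\alpha_j\frac{F(\xi_j)^{\rm T}(x-\xi_j)}{|F(\xi_j)|^2}\,\beta\Big(\frac{x-\xi_j}h\Big).$$

Here $\beta$ is a fixed smooth bump that equals one near the origin, with support small enough that the summands have disjoint supports. Then $(Ab)(\xi_j)=\alpha_j$. Scaling and interpolation give $\|b\|_{H^s}\le Ch^{1-s+d}q$ for each $s\ge0$. By (5),

$$\begin{aligned}h^dq^2=(w,Ab)_H&=-\langle Aw,Pb\rangle+\langle w^\circ,[P,A]b\rangle-\bar w\langle AP1,b\rangle\\&\le Ch^{1-2\tau+d}qG+Ch^{1+d}q^2.\end{aligned}$$

The last term can be absorbed for small $h$, so $q\le Ch^{1-2\tau}G$.

The Sobolev inequality on balls of radius comparable to $h$ gives $h^d\sum_j|u(\xi_j)|^2\le C(\|u\|^2+h^{2\tau}\|u\|_H^2)$. Therefore,

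$$\|w^\circ\|_H^2=\sum_j\alpha_jw^\circ(\xi_j)-\bar w\langle P1,w^\circ\rangle\le Ch^{1-2\tau}G\,(G+h^\tau\|w^\circ\|_H).$$

This proves the first bound. The second follows from the first and $|\bar w|\le Cq$. ∎

### C. Estimates for the Closed-Loop Flow

Let $\lambda_-$ and $\lambda_+$ be the smallest and largest moduli of the nonzero Lyapunov exponents of $\rho$. If $d=3$, volume preservation implies $\lambda_-=\lambda_+$. The asymptotic variance of the cost is

$$\sigma^2\triangleq\int_{\mathbb R}\langle r^\circ,r^\circ\circ\varphi_s\rangle\,ds.$$

For $\chi\in L^1(\mathbb R)\cap L^2(\mathbb R)$, put $I_L\chi\triangleq\int\chi(s/L)\,r^\circ\circ\varphi_s\,ds$. By (3) and dominated convergence, as $L\to\infty$,

$$\frac{\|I_L\chi\|^2}L=\int\langle r^\circ,r^\circ\circ\varphi_t\rangle\int\chi(s)\chi(s+t/L)\,ds\,dt\longrightarrow\sigma^2\int\chi^2.\tag{8}$$

We use two standard facts about these flows. The first is the large deviation bound [13]: for continuous $p$ and $\varepsilon>0$, there are $C,c$ such that

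$$\rho\Big\{\Big|\frac1t\int_0^tp\circ\varphi_{\pm s}\,ds-\bar p\Big|>\varepsilon\Big\}\le Ce^{-ct}.\tag{9}$$

The second is regularity of the invariant foliations; see [14] and [9, Appendix A]. The unstable and weak-stable foliations are Hölder, have uniformly smooth leaves, and are absolutely continuous with positive Hölder Jacobians. The conditional densities of $\rho$ on unstable plaques have uniformly Lipschitz logarithms.

Let $\nabla^u$ denote the derivative along $E^u$. The next lemma is an instance of Margulis' thickening argument; compare [15].

**Lemma 2.** For $G,w\in C^1(\Omega)$ and $s\ge0$,

$$|\langle G,w\circ\varphi_s\rangle-\bar G\bar w|\le Ce^{-cs}\|w\|_{C^1}\int(|G|+|\nabla^uG|)\,d\rho.$$

*Proof.* Assume $\bar w=0$ and $\|w\|_{C^1}=1$. Let $\theta$ be a $C^1$ function supported in the inner half of an unstable plaque of fixed small radius. Denote the volume on the plaque by $m$.

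Spread the measure $\theta m$ over weak-stable discs of radius $\varepsilon$, using normalized bumps. By the regularity of the foliations, the result is a measure $\Theta\rho$ with $\|\Theta\|_{C^\alpha}\le C\varepsilon^{-C}\|\theta\|_{C^1}$ for some $\alpha>0$. On each disc, $w\circ\varphi_s$ varies by at most $C\varepsilon$. Mollification extends (3) to Hölder functions, with a smaller $c$. Thus

$$\Big|\int\theta\;w\circ\varphi_s\,dm\Big|\le C(\varepsilon+\varepsilon^{-C}e^{-cs})\|\theta\|_{C^1}.$$

Optimizing $\varepsilon$ gives the bound $Ce^{-cs}\|\theta\|_{C^1}$.

Now let $\theta\in W^{1,1}$. Mollification within the plaque at scale $\varepsilon$ changes $\theta$ by at most $C\varepsilon\|\theta\|_{W^{1,1}}$ in $L^1$. The mollified function has $C^1$ norm at most $C\varepsilon^{-C}\|\theta\|_{L^1}$. A second optimization gives the bound $Ce^{-cs}\|\theta\|_{W^{1,1}}$.

Finally, localize $G$ by a finite partition of unity and disintegrate $\rho$ along unstable plaques. Apply the last bound to each localized function times the conditional density, and integrate over the plaques. ∎

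The following lemma compares $r^\circ\circ\varphi_s$ with functions of a given spatial resolution.

**Lemma 3.** The following hold with constants depending on $\lambda'$.

1. If $0<\lambda'<\lambda_-$, then for all $u\in C^1$ and $s\in\mathbb R$,
$$|\langle u,r^\circ\circ\varphi_s\rangle|\le Ce^{-c|s|}\big(\|u\|+e^{-\lambda'|s|}\|u\|_{H^1}\big).$$
2. If $\lambda'>\lambda_+$ and $|s|\le L$, there is a smooth $q$ with
$$\|r^\circ\circ\varphi_s-q\|+e^{-\lambda'L}\|q\|_{H^1}\le Ce^{-cL}.$$

*Proof.* By time reversal, assume $s\ge0$. Fix a smooth $\vartheta_0:\mathbb R\to[0,1]$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$.

A continuous subadditive cocycle $b_t$ satisfies

$$b_t\le C(t_0)+\int_0^t(b_{t_0}/t_0)\circ\varphi_{t'}\,dt'.$$

To see this, cut $[0,t]$ into blocks of length $t_0$ and average over the position of the first block. Taking $t_0$ large and smoothing $b_{t_0}/t_0$ from above provides the functions $p$ used below.

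1\) Fix $\lambda_1\in(\lambda',\lambda_-)$. Choose a smooth $p$ with $\bar p<-\lambda_1$ and

$$\log\|\nabla\varphi_{-t}|_{E^u}\|\le C+p_t,\qquad p_t\triangleq\int_0^tp\circ\varphi_{-t'}\,dt'.$$

Backward contraction of $E^u$ gives $|\nabla^up_t|\le C$. Put $s_1=s\lambda'/\lambda_1$, $\vartheta=\vartheta_0(p_{s_1}+\lambda_1s_1)$, and $G=\vartheta\cdot(u\circ\varphi_{-s_1})$. Then

$$\int(|G|+|\nabla^uG|)\,d\rho\le C(\|u\|+e^{-\lambda's}\|u\|_{H^1}).$$

By (9), $\|1-\vartheta\|\le Ce^{-cs}$. Hence $\langle u,r^\circ\circ\varphi_s\rangle$ differs from $\langle G,r^\circ\circ\varphi_{s-s_1}\rangle$ by at most $Ce^{-cs}\|u\|$. Lemma 2 gives the claim.

2\) Fix $\lambda_1\in(\lambda_+,\lambda')$. Choose a smooth $p\ge0$ with $\bar p<\lambda_1$ and $\log\|\nabla\varphi_t\|\le C+p_t$, where now $p_t\triangleq\int_0^tp\circ\varphi_{t'}\,dt'$. Put $\vartheta=\vartheta_0(p_L-\lambda_1L)$ and $q=\vartheta\cdot(r^\circ\circ\varphi_s)$.

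On the support of $\vartheta$, we have $\|\nabla\varphi_t\|\le Ce^{\lambda_1L}$ for all $t\in[0,L]$. Therefore $\|q\|_{C^1}\le C(1+L)e^{\lambda_1L}$. Also, $\|1-\vartheta\|\le Ce^{-cL}$ by (9). ∎

### D. Estimates for the Learning Law

Let $W(t)\triangleq v(t)(x(t))$ be the estimated value of the current state. We begin with the energy identity that underlies worst-case bounds for gradient learning [16].

**Lemma 4.** Along every trajectory in $\Omega$,

$$\|v(t)\|_H^2+\int_0^tz^2\le C(1+t),\tag{10}$$

$$\dot W=\zeta-r^\circ(x)+O(h|z|).\tag{11}$$

Furthermore, for every $w\in H_N$,

$$[\zeta]_T^2+[\zeta-(Aw+r^\circ)(x)]_T^2\le\|Aw+r^\circ\|^2+\frac{C\|w\|_H^2}T+C\Lambda^{-c}.\tag{12}$$

*Proof.* With $z_w\triangleq(Aw+r)(x)$, equation (2) gives

$$\frac1a\frac d{dt}\|v-w\|_H^2=z_w^2-z^2-(z-z_w)^2.\tag{13}$$

The choice $w=0$ proves (10).

Next, $\dot W=z-r(x)-az\,(A\Pi_N\mathfrak K_x)(x)$. The function $\mathfrak K_x$ is maximal at $x$, so $(A\mathfrak K_x)(x)=0$. Thus (6) gives (11).

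Averaging (11) and using (10), we obtain $\mathbb E_T\zeta=O(h+T^{-1/2})$. Hence $[z]_T^2=\bar r^2+[\zeta]_T^2+O(\Lambda^{-c})$. Invariance of $\rho$ gives $[z_w]_T^2=\bar r^2+\|Aw+r^\circ\|^2$. Averaging (13) now proves (12). ∎

The estimate and the state are generated by the same deterministic trajectory, so they are not independent. They do decouple after a delay. Put $X\triangleq[\|v\|_H]_T$.

**Lemma 5.** For $y\in\Omega$, let $\Gamma_y$ be a polynomial of degree at most two on $H$. Suppose that its coefficient forms have norm at most $B$ and are $B$-Lipschitz in $y$. Then, for $D\ge0$,

$$\Big|\mathbb E_T\Gamma_{x(t+D)}(v(t))-\mathbb E_T\int\Gamma_y(v(t))\,\rho(dy)\Big|\le CBe^{-cD}(1+X^2).$$

*Proof.* For fixed $t$, regard $v(t)$ as a function of $x(t)$, which has law $\rho$. A unit variation of $x(t)$ in $E^u$ produces a variation of $x(s)$ of size at most $Ce^{-c(t-s)}$ for $s\le t$. The homogeneous part of (2) has a nonexpansive propagator. Variation of constants therefore gives

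$$\|\nabla^uv(t)\|_H\le C\int_0^te^{-c(t-s)}(1+\|v(s)\|_H)\,ds,$$

and so $[\|\nabla^uv\|_H]_T\le C(1+X)$.

Take a partition of unity of $O(\varepsilon^{-d})$ functions $\beta_i$, supported within distance $\varepsilon$ of points $y_i$, with $\|\beta_i\|_{C^1}\le C/\varepsilon$. Replace $\Gamma_y$ by $\sum_i\beta_i(y)\Gamma_{y_i}$, and apply Lemma 2 with $G=\Gamma_{y_i}(v(t))$ and $w=\beta_i$. The total error is at most $CB(\varepsilon+\varepsilon^{-d-1}e^{-cD})(1+X^2)$. Optimizing $\varepsilon$ completes the proof. ∎

**Lemma 6.** The estimate satisfies

$$[\|v^\circ\|]_T+\Lambda^{-1/2}[\|v^\circ\|_H]_T+\Lambda^{-1}X\le C\log^2\Lambda.$$

*Proof.* Let $D$ be a large constant multiple of $\log\Lambda$, so that $D\le T$ for large $\Lambda$. By (2),

$$|(Av(t))(x(t+D))|\le C+|z(t+D)|+C\int_t^{t+D}|z|.$$

By (10), the $[\cdot]_T$ norm of the right side is $O(D)$. Lemma 5 with $\Gamma_y(u)=(Au)(y)^2$ then gives $[\|Av\|]_T\le CD+Ce^{-cD}X$.

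For $u\in H$, write $\|u^\circ\|^2=\langle u^\circ,u-u\circ\varphi_D\rangle+\langle u^\circ,u^\circ\circ\varphi_D\rangle$. Using (3) and $\|u-u\circ\varphi_D\|\le D\|Au\|$, we find

$$\|u^\circ\|\le D\|Au\|+Ce^{-cD}\|u^\circ\|_H.\tag{14}$$

Consequently, if the multiple defining $D$ is large enough,

$$Y\triangleq[\|Av\|+\|v^\circ\|]_T\le CD^2+C\Lambda^{-2}X.$$

If $\Lambda=T$, then (10) bounds both $X$ and $[\|v^\circ\|_H]_T$ by $C\Lambda^{1/2}$, and the claim follows. Otherwise $\Lambda=h^{1-2\tau}$, and Lemma 1 gives $X\le C\Lambda Y$ and $[\|v^\circ\|_H]_T\le C\Lambda^{1/2}Y$. Since $Y$ is finite, absorption gives $Y\le CD^2$, and the claim follows again. ∎

*Remark 1:* Lemma 1 and (14) imply $\|u\|_H\le Ch^{1-2\tau}\log(1/h)\|Au\|$ on $H_N$ for small $h>0$. By the ergodic theorem, the time average of the excitation operator of [2] therefore has a positive-definite limit along almost every trajectory. We do not need excitation on every window of a fixed length.

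## IV. Explicit Rates and Fill Distances

For $L>0$, define

$$w_L\triangleq\frac12\int_0^L\Big(1-\frac sL\Big)(r\circ\varphi_s-r\circ\varphi_{-s})\,ds,\qquad m_L\triangleq\frac1{2L}\int_{-L}^Lr^\circ\circ\varphi_s\,ds.$$

Integration by parts and (8) give

$$Aw_L+r^\circ=m_L,\qquad L\|m_L\|^2\to\frac{\sigma^2}2,\qquad\frac{\|w_L\|^2}L\to\frac{\sigma^2}6.\tag{15}$$

Increasing $L$ reduces the residual $m_L$, but makes $w_L$ exponentially rougher. The next theorem quantifies this tradeoff for the online critic.

**Theorem 1.** Under Assumptions 1 and 2,

$$\tau\lambda_-\sigma^2\le\liminf_{\Lambda\to\infty}\,[\zeta]_T^2\log\Lambda\le\limsup_{\Lambda\to\infty}\,[\zeta]_T^2\log\Lambda\le\tau\lambda_+\sigma^2.$$

In particular, if $\lambda_-=\lambda_+=\lambda$, as is always the case for $d=3$, then

$$\mathbb E_T(z-\bar r)^2=\frac{\tau\lambda\sigma^2+o(1)}{\log\min\{T,h^{1-2\tau}\}}.$$

*Proof.* Step 1 proves the upper bound, and Steps 2–4 prove the lower bound.

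*Step 1: A comparison function.* Fix $\lambda_+<\lambda''<\lambda'$. Set $L=\log\Lambda/(2\tau\lambda')$ and $\eta=e^{-\lambda''L}$.

Let $J_\eta$ be a mollifier at scale $\eta$, built from convolutions in charts. The families $J_\eta$ and $\eta^{-1}(I-J_\eta)$ are bounded among pseudodifferential operators of orders zero and one, respectively. Commutation with $A$ preserves these orders. Thus both $I-J_\eta$ and $[A,J_\eta]$ have norm $O(1)$ on $L^2$ and norm $O(\eta)$ from $H^1$ to $L^2$.

By Lemma 3(2), applied with $\lambda''$, both operators map $r^\circ\circ\varphi_s$ to a function of norm $O(e^{-cL})$ whenever $|s|\le L$. It follows that

$$\|AJ_\eta w_L-Aw_L\|\le\|[A,J_\eta]w_L\|+\|(I-J_\eta)(m_L-r^\circ)\|\le CLe^{-cL}.$$

Take $w=\Pi_NJ_\eta w_L$. We have $\|J_\eta w_L\|_{H^s}\le CL\eta^{-s}$ and $\eta^{-2\tau}=\Lambda^{\lambda''/\lambda'}$. Together with (7), this gives

$$\frac{\|w\|_H^2}T+\|A(w-J_\eta w_L)\|\le CL^2\Lambda^{\lambda''/\lambda'-1}.$$

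Substituting $w$ into (12), we obtain

$$[\zeta]_T^2+[\zeta-m_L(x)]_T^2\le\|m_L\|^2+C\Lambda^{-c}=\frac{\tau\lambda'\sigma^2+o(1)}{\log\Lambda}.\tag{16}$$

Letting $\lambda'\downarrow\lambda_+$ proves the upper bound.

*Step 2: A test function.* We may assume $\sigma>0$. Now fix $0<\lambda'<\lambda_-$ and set $L=\log\Lambda/(2\tau\lambda')$. Let $\chi$ be smooth and compactly supported, with $\chi=1$ on $[-1,1]$, and put $\psi=I_L\chi$. Then $A\psi=-L^{-1}I_L\chi'$. By (3) and (8),

$$\langle r^\circ,\psi\rangle\to\sigma^2,\qquad\|\psi\|^2\sim\sigma^2L\int\chi^2,\qquad\|A\psi\|=O(L^{-1/2}).$$

Also, $|\psi|\le CL$ and $|A\psi|\le C$. Multiply (11) by $\psi(x(t))$ and integrate by parts. The boundary term is $O(LT^{-1/2})$ by (10), so

$$\mathbb E_T\big(\zeta\,\psi(x)\big)=\sigma^2-\mathbb E_T\big(W\,(A\psi)(x)\big)+o(1).\tag{17}$$

We claim that

$$\mathbb E_T\big(W\,(A\psi)(x)\big)\to0.\tag{18}$$

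Given (18), the Cauchy–Schwarz inequality in (17) yields $\liminf L[\zeta]_T^2\ge1/\int\chi^2$. Letting $\int\chi^2\downarrow2$ and $\lambda'\uparrow\lambda_-$ then proves the lower bound. It remains to prove (18).

*Step 3: Removing recent updates.* Put $S=L^{1/4}$ and $\omega=P1/\|1\|_H^2$. Then $\bar\omega=1$ and $\langle\omega,u\rangle=(u,1)_H/\|1\|_H^2$. Define

$$\mathcal Mu\triangleq u+\frac1S\int_0^S(\omega\circ\varphi_{-s})\,(u\circ\varphi_{-s}-u)\,ds,$$

$$\kappa(y)\triangleq\sup_{\|u\|_H\le1}|(\mathcal Mu)(y)-\langle\omega,u\rangle|.$$

The operators $\mathcal M$ are uniformly bounded on $C(\Omega)$, so $\kappa\le C$. The unit ball of $H$ is precompact in $C(\Omega)$. Apply (9) to $\omega$, and to $\omega u$ for each $u$ in a finite net of that ball. This gives $\rho\{\kappa>\varepsilon\}\le C_\varepsilon e^{-c_\varepsilon S}$ for every $\varepsilon>0$. Hence

$$\|\kappa\,A\psi\|=o(L^{-1/2}).\tag{19}$$

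Let $D$ be a constant multiple of $L$, to be chosen in Step 4. Write $t'=t+D$ and $e=v(t')-v(t)$. Since $\ell_{x(t)}$ is the time derivative of $\mathfrak K_{x(t)}$,

$$e=-a\bar r\,\Pi_N(\mathfrak K_{x(t')}-\mathfrak K_{x(t)})-a\int_t^{t'}\zeta\,\Pi_N\ell_x\,ds.$$

The upper bound of Step 1, at horizon $2T$, therefore gives

$$[\|e\|_H]_T\le C+CD[\zeta]_{2T}=O(L^{1/2}).\tag{20}$$

Since $A1=0$, (6) gives $|A\Pi_N1|\le Ch$. Thus (2) implies $|\langle\omega,e\rangle|\le Ch\int_t^{t'}|z|$. In addition, (2) and (11) show that, for $0\le s\le S$,

$$|v(t')(x(t'-s))-W(t')|\le C\int_{t'-S}^{t'}(1+|z|).$$

Writing $\mathcal Mv(t)=\mathcal Mv(t')-\mathcal Me$, we conclude that

$$|W(t')-(\mathcal Mv(t))(x(t'))|\le C\int_{t'-S}^{t'}(1+|z|)+\kappa(x(t'))\|e\|_H+Ch\int_t^{t'}|z|.$$

Multiply by $|(A\psi)(x(t'))|$ and average. By (10), (19), and (20), the three terms contribute $O(SL^{-1/2})$, $o(1)$, and $O(hL)$. Shifting $t$ to $t'$ in (18) costs $O(DT^{-1/2})$. Therefore,

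$$\mathbb E_T\big(W\,(A\psi)(x)\big)=\mathbb E_T\Big((\mathcal Mv(t))(x(t'))\,(A\psi)(x(t'))\Big)+o(1).\tag{21}$$

*Step 4: Decoupling.* Apply Lemma 5 with $\Gamma_y(u)=(\mathcal Mu)(y)(A\psi)(y)$. We may take $B=Ce^{CL}$, with constants independent of $D$. By Lemma 6, if $D/L$ is large enough, the right side of (21) equals $\mathbb E_T\langle\mathcal Mv,A\psi\rangle+o(1)$. Since $\mathcal M1=1$ and $A\psi$ has mean zero, we may replace $v$ by $v^\circ$.

The function $A\psi$ involves $r^\circ\circ\varphi_s$ only for $|s|\ge L$, with weights of bounded total mass. The norms of $\mathcal M$ on $L^2$ and on $H^1$ are at most $Ce^{CS}$. Lemma 3(1) and Sobolev interpolation now give

$$\begin{aligned}|\langle\mathcal Mv^\circ,A\psi\rangle|&\le Ce^{CS-cL}\big(\|v^\circ\|+e^{-\lambda'L}\|v^\circ\|_{H^1}\big)\\&\le Ce^{CS-cL}\big(\|v^\circ\|+\Lambda^{-1/2}\|v^\circ\|_H\big),\end{aligned}$$

where we used $e^{-\tau\lambda'L}=\Lambda^{-1/2}$. By Lemma 6, the average of the right side is $O(L^2e^{CS-cL})$, which tends to zero. This proves (18). ∎

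*Remark 2:* It is classical that $\sigma=0$ exactly when $r$ has mean $\bar r$ on every periodic orbit, and that $AV+r^\circ=0$ then has a smooth solution [3], [4], [17]. In that case, (12) with $w=\Pi_NV$ gives $[\zeta]_T^2=O(\Lambda^{-c})$. If just two periodic orbits have different average costs, the rate is logarithmic for every Matérn order $\nu>2$.

The second term on the left of (16) has not yet been used. When the two bounds of Theorem 1 agree, that term determines the leading behavior of the critic.

**Theorem 2.** Let Assumptions 1 and 2 hold with $\lambda_-=\lambda_+=\lambda$, and set $L=\log\Lambda/(2\tau\lambda)$. As $\Lambda\to\infty$,

$$\mathbb E_T\Big(z(t)-\frac1{2L}\int_{t-L}^{t+L}r(\varphi_sx_0)\,ds\Big)^2=o(L^{-1}),\tag{22}$$

$$\mathbb E_T\|v(t)^\circ-w_L\|^2=o(L).\tag{23}$$

If $\sigma>0$, these errors are of smaller order than $\|m_L\|^2$ and $\|w_L\|^2$, respectively.

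*Proof.* For $\lambda'>\lambda$, put $L'=L\lambda/\lambda'$. Subtracting the lower bound of Theorem 1 from (16) gives

$$\limsup L\,[\zeta-m_{L'}(x)]_T^2\le\frac{\sigma^2}2\Big(\frac{\lambda'}\lambda-1\Big).$$

By (8), the limit of $L\|m_{L'}-m_L\|^2$ tends to zero as $\lambda'\downarrow\lambda$. This proves (22). Doubling $T$ changes $L$ by $O(1)$ and $m_L$ by $O(1/L)$ uniformly. Thus (22) also holds at horizon $2T$ with the same $L$.

In (2), split $z=(\bar r+m_L(x))+(\zeta-m_L(x))$. For any $D=O(L)$, integration by parts gives

$$\int_t^{t+D}(\bar r+m_L(x))\,\ell_x\,ds=(\bar r+m_L(x))\,\mathfrak K_x\Big|_t^{t+D}-\int_t^{t+D}(Am_L)(x)\,\mathfrak K_x\,ds.$$

The right side is bounded in $H$ because $|m_L|\le C$ and $|Am_L|\le C/L$. Hence (22) improves (20) to

$$[\|v(t+D)-v(t)\|_H]_T=o(L^{1/2}).\tag{24}$$

By (11) and (15),

$$\frac d{dt}\big(W-w_L(x)\big)=\zeta-m_L(x)+O(h|z|).$$

Put $u_t\triangleq v(t)-w_L$. Integrate the last identity over $[t+D',t+D'+D]$, and use (24) at both endpoints. For any constant multiples $D,D'$ of $L$, we obtain

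$$\big[u_t(x(t+D'+D))-u_t(x(t+D'))\big]_T^2=o(L).\tag{25}$$

Lemma 6 and $\|w_L\|_{C^1}\le Ce^{CL}$ give $\mathbb E_T\|u_t\|_{C^1}^2\le\Lambda^C$. By (3), we can therefore fix $D/L$ so large that

$$\mathbb E_T\|u_t\circ\varphi_D-u_t\|^2=2\,\mathbb E_T\|u_t^\circ\|^2+o(1).\tag{26}$$

Now apply Lemma 5 with delay $D'$ to

$$\Gamma_y(u)=\big((u-w_L)(\varphi_Dy)-(u-w_L)(y)\big)^2.$$

Its constant $B$ is at most a power of $\Lambda$ that does not depend on $D'$. If $D'/L$ is large enough, the left sides of (25) and (26) thus differ by $o(1)$. Since $u_t^\circ=v(t)^\circ-w_L$, this proves (23). ∎

**Corollary 1.** Under the hypotheses of Theorem 2, suppose that $\sigma>0$. Then

$$\mathbb E_T\|v^\circ\|^2\sim\frac{\sigma^2\log\Lambda}{12\tau\lambda},\qquad\mathbb E_T(z-\bar r)^2\cdot\mathbb E_T\|v^\circ\|^2\longrightarrow\frac{\sigma^4}{12}.$$

Moreover, for every $\chi\in L^1\cap L^2$ supported in $[0,\infty)$,

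$$\lim_{\Lambda\to\infty}\frac{\mathbb E_T\|v^\circ-I_L\chi\|^2}{\mathbb E_T\|v^\circ\|^2}\ge\frac12.$$

*Proof.* The first two statements follow from (15), (23), and Theorem 1. For the last, note that $w_L=I_L\chi_*$ with $\chi_*(s)=\frac12\operatorname{sgn}(s)(1-|s|)_+$. By (8) and (23), the limit equals

$$6\int(\chi_*-\chi)^2\ge6\int_{-1}^0\chi_*^2=\frac12.\qquad∎$$

*Remark 3:* The functions $I_L\chi$ in Corollary 1 include the centered finite-horizon and discounted costs-to-go with horizon proportional to $L$. The critic approximates none of them, because half of its variance comes from costs already incurred.

## V. An Example

Consider a fully actuated mechanical system without potential energy, whose configuration space is a closed surface of curvature $-1$. Embed its state space in $\mathbb R^n$. Apply the energy-regulating force $-(\mathcal E-\frac12)\dot q$, where $\mathcal E=\frac12|\dot q|^2$.

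Then $\dot{\mathcal E}=-2\mathcal E(\mathcal E-\frac12)$, so the level set $\Omega=\{\mathcal E=\frac12\}$ is invariant and attracting. On $\Omega$, the closed loop is the geodesic flow, which satisfies Assumption 1 with $d=3$ and $\lambda=1$.

Take the Matérn kernel of order $5/2$, so that $\tau=4$, and a smooth cost whose averages over two closed orbits differ. With $x_0$ drawn from the Liouville measure on $\Omega$, the results above give the following asymptotics for every fixed learning rate.

| Regime | $\mathbb E_T(z-\bar r)^2$ | Learned horizon $L$ | $\mathbb E_T\lVert v^\circ\rVert^2$ |
|---|---|---|---|
| $T\ge h^{-7}$ | $\dfrac{4\sigma^2}{7\log(1/h)}$ | $\dfrac78\log\dfrac1h$ | $\dfrac{7\sigma^2}{48}\log\dfrac1h$ |
| $T\le h^{-7}$ | $\dfrac{4\sigma^2}{\log T}$ | $\dfrac18\log T$ | $\dfrac{\sigma^2}{48}\log T$ |

Since $N$ is comparable to $h^{-3}$, halving the mean-square error in the first regime requires squaring the number of centers, to leading logarithmic order.

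## VI. Conclusions

Along a volume-preserving, exponentially mixing Anosov closed loop, the approximate Hamiltonian of the online Matérn critic converges in mean square to the average cost. Unless all periodic orbits have the same average cost, the rate is logarithmic in both the training time and the fill distance. When the nonzero Lyapunov exponents have a common modulus, the leading constant is explicit and independent of the learning rate. The value estimate then weighs past and future costs equally, with opposite signs.

The results are averages over time and over the initial state. Pathwise rates, the exact constant for unequal exponents, and dissipative attractors remain open.

## References

[1] K. G. Vamvoudakis and F. L. Lewis, "Online actor–critic algorithm to solve the continuous-time infinite horizon optimal control problem," *Automatica*, vol. 46, 2010.

[2] S. Niu, A. Bouland, H. Wang, F. Fotiadis, A. Kurdila, A. L'Afflitto, S. T. Paruchuri, and K. G. Vamvoudakis, "Convergence rates of online critic value function approximation in native spaces," arXiv:2405.05887, 2024.

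[3] A. N. Livšic, "Cohomology of dynamical systems," *Math. USSR Izv.*, vol. 6, 1972.

[4] R. de la Llave, J. M. Marco, and R. Moriyón, "Canonical perturbation theory of Anosov systems and regularity results for the Livšic cohomology equation," *Ann. of Math.*, vol. 123, 1986.

[5] S. Gouëzel and T. Lefeuvre, "Classical and microlocal analysis of the X-ray transform on Anosov manifolds," *Anal. PDE*, vol. 14, 2021.

[6] T. Wang, S. Herbert, and S. Gao, "Fractal landscapes in policy optimization," in *Adv. Neural Inf. Process. Syst.*, 2023.

[7] A. Fannjiang, S. Nonnenmacher, and L. Wołowski, "Dissipation time and decay of correlations," *Nonlinearity*, vol. 17, 2004.

[8] M. Tsujii and Z. Zhang, "Smooth mixing Anosov flows in dimension three are exponentially mixing," *Ann. of Math.*, vol. 197, 2023.

[9] C. Liverani, "On contact Anosov flows," *Ann. of Math.*, vol. 159, 2004.

[10] E. Fuselier and G. B. Wright, "Scattered data interpolation on embedded submanifolds with restricted positive definite kernels: Sobolev error estimates," *SIAM J. Numer. Anal.*, vol. 50, 2012. Theorem numbers refer to arXiv:1007.2825.

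[11] M. E. Taylor, *Pseudodifferential Operators*. Princeton Univ. Press, 1981.

[12] H. N. Mhaskar, F. J. Narcowich, J. Prestin, and J. D. Ward, "$L^p$ Bernstein estimates and approximation by spherical basis functions," *Math. Comp.*, vol. 79, 2010.

[13] Y. Kifer, "Large deviations in dynamical systems and stochastic processes," *Trans. Amer. Math. Soc.*, vol. 321, 1990.

[14] D. V. Anosov, "Geodesic flows on closed Riemannian manifolds of negative curvature," *Proc. Steklov Inst. Math.*, vol. 90, 1967.

[15] D. Y. Kleinbock and G. A. Margulis, "Bounded orbits of nonquasiunipotent flows on homogeneous spaces," *Amer. Math. Soc. Transl. Ser. 2*, vol. 171, 1996.

[16] N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth, "Worst-case quadratic loss bounds for prediction using linear functions and gradient descent," *IEEE Trans. Neural Netw.*, vol. 7, 1996.

[17] M. Ratner, "The central limit theorem for geodesic flows on $n$-dimensional manifolds of negative curvature," *Israel J. Math.*, vol. 16, 1973.
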